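# Paid Prioritization with Any Number of Subscriptions per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a monopolistic Internet service provider (ISP) that sells fast lanes to content providers (CPs) competing on a Hotelling line, with fixed subscription fees and all users connected. Naghizadeh, Joe-Wong and Chiang solved this market for at most two subscriptions per user, in a parameter window where no CP can take subscribers from another. We allow any number of subscriptions and remove the window. Assuming only that every CP is viable and none can undercut a neighbor, we give explicit formulas for each CP's subscribers and for how they rank him. These determine the ISP-preferred equilibrium. For positive fees and a user distribution of full support, we find a necessary and sufficient condition for prioritization never to cost a CP subscribers. Under this condition, with uniform users, the ISP's problem separates across CPs, and the earlier theorem follows as a special case. Finally, we drop viability and no-undercutting. With finitely many service tiers, optimal contracts can be computed in polynomial time if the number of subscriptions per user is bounded. Without a bound, the ISP's profit from prioritization is NP-hard to approximate within a factor $M^{1/17}$, even for $M$ equally spaced CPs and uniform users.

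## I. Introduction

Under paid prioritization, a content provider (CP) pays an Internet service provider (ISP) to deliver his traffic at a better quality of service (QoS). Supporters view these payments as a way to finance new infrastructure. Opponents fear that providers who do not pay will lose their audience. How well founded that fear is depends on how users combine subscriptions.

### A. The Debate over Non-Prioritized Content

Naghizadeh, Joe-Wong and Chiang [1] consider $M$ CPs spaced $\Delta=1/(M-1)$ apart. Each user may buy a primary and a secondary subscription, and the value of the second is discounted by a factor $\theta$. Their main theorem assumes

$$V>d_0+t\Delta+F+S_{\max},\qquad \frac{S_{\max}}{V-d_0-\frac12(S_{\max}+t\Delta)}<\theta<\frac{S_{\min}}{V-t\Delta}. \tag{1}$$

Here $V$ is the base value of content, $d_0$ the default delay, $t$ the transport cost and $F$ the access fee. The largest and smallest subscription fees are $S_{\max}$ and $S_{\min}$.

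Under (1), a CP's number of subscribers depends only on his own QoS, and each fast-lane contract solves a one-dimensional problem. A non-prioritized CP loses attention but keeps his users.

Condition (1) confines $V$ to an interval shorter than $t\Delta/2$, and longer lists of subscriptions are set aside in [1] for tractability. We determine the equilibrium beyond both restrictions.

### B. Our Contributions

**Explicit demand for any number of subscriptions** (Theorem 1). Suppose that every CP is viable and none can undercut a neighbor (Assumption 1). Then each CP serves an interval of users. His reach on each side is his monopoly reach minus one explicit term for each rival on that side. The formula allows unequal fees, unequal spacing and any continuous user distribution, and it places no upper bound on $V$.

**The exact range in which no CP loses users** (Theorem 2, Corollaries 1 and 2). Under Assumption 1, with positive fees and full support, subscriber counts are immune to rivals' prioritization if and only if each pair of CPs satisfies one of two inequalities. With uniform users, the contracts then separate across CPs. With equal fees and equal spacing as well, this range is a union of disjoint windows of $V$. Condition (1) lies inside one of them.

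**The complexity of the ISP's problem** (Theorems 3 and 4). Without Assumption 1, we compute optimal contracts over a finite set of tiers in polynomial time, for each fixed cap on the number of subscriptions. This includes the two-subscription model of [1] with arbitrary fees and base value. When the cap is part of the input, the optimal prioritization profit is NP-hard to approximate.

**Paper organization:** Section II covers earlier work and Section III sets up the model. Section IV states the results, Section V discusses them, and Section VI gives a numerical example. Section VII concludes. Proofs appear in the appendix.

## II. Related Work

Prioritization between two CPs whose users buy a single subscription is analyzed in [2], [3]. The closest work to ours is [1]. We use its model, including the sequence of residual benefit rates that it proposes in a footnote. That paper also treats single-purchasing, and non-uniform users under (1).

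Kim and Serfes [4] and Anderson, Foros and Kind [5] study multi-purchasing in a Hotelling duopoly, and [6] studies it on a circle. The insight that multi-purchasing can make a firm's demand independent of its rival's actions comes from this literature, as does the distinction between single-purchase and multi-purchase regimes. We show that a version of this distinction arises for every pair of CPs, adjacent or not, and that the effects of the pairs add up.

Several of our tools are standard. The role of undercutting under linear transport costs was identified in [7]. Nested optimal bundles with decreasing increments are familiar from the theory of gross substitutes [8]. We prove the version we need directly, because we must also identify the bundles. Charging each CP up to his outside option follows Segal [9] and [1].

Pricing with negative externalities is NP-hard when the interaction graph is part of the input [10]. In our hardness result, the interactions must instead be generated by uniform users on a line.

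## III. Model

### A. The Stakeholders

There are $M\ge2$ CPs at positions $0\le X_1<\dots<X_M\le1$, with smallest gap $\Delta$. Provider $CP_j$ has a fixed fee $S_j\ge0$ and an advertising rate $r_j\ge0$.

A unit mass of users lies on $[0,1]$, with a continuous distribution function $G$ defined on all of $\mathbb R$. The *standard geometry* is that of [1], where $X_j=(j-1)/(M-1)$ and users are uniform.

The ISP can provide any delay in a set $D\subseteq(0,d_0]$ that contains $d_0$. A CP without a contract has delay $d_0$, so there is no throttling. In [1], $D=(0,d_0]$.

### B. The Utility Functions

*a) Users:* At a delay profile $d$, the user at $x$ values $CP_j$ at

$$w_j(x)=V-d_j-t|x-X_j|,\qquad t>0.$$

It chooses a list $(j_1,\dots,j_m)$ of distinct CPs with $0\le m\le K$, and obtains

$$\sum_{l=1}^m\big(\theta_l\,w_{j_l}(x)-S_{j_l}\big)-F,\qquad 1=\theta_1>\dots>\theta_K>0.$$

The cap $K\le M$ is arbitrary, and [1] is the case $K=2$. We put $\theta_{K+1}=0$. Ties go to the shortest list, and then to the lexicographically first.

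As in the ISP's profit function in [1], all users are connected, so $F$ is a constant. This is consistent with voluntary participation whenever all users have nonnegative utility at the default delay, which (1) ensures.

*b) CPs:* Let $n_{jl}(d)$ be the mass of users who put $CP_j$ in position $l$, and let $n_j=\sum_l n_{jl}$. His gross revenue is

$$R_j(d)=\sum_{l=1}^K(S_j+\lambda r_j\delta_l)\,n_{jl}(d).$$

Here $\lambda>0$ is the traffic rate, and $1=\delta_1\ge\dots\ge\delta_K\ge\delta_{K+1}=0$ measure attention. Under a contract $(d_j,p_j)$ he pays the ISP $\lambda n_jp_j$.

*c) ISP:* The ISP collects $F$ and these payments, and spends $\lambda n_jC(d_j)$ on $CP_j$. The function $C$ is nonincreasing, and $C(d_0)=0$ represents the absence of a contract. We do not need $C$ to be continuous or convex.

### C. Market Equilibrium

The ISP publicly offers each CP at most one contract. The CPs accept or reject simultaneously, and users then choose their lists. An equilibrium is a subgame perfect equilibrium. It is *ISP-preferred* if no equilibrium gives the ISP more. Define

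$$\Phi(d)=\sum_{j=1}^M\Big(R_j(d)-R_j(d_0,d_{-j})-\lambda n_j(d)C(d_j)\Big). \tag{2}$$

## IV. Prioritization with Multiple Subscriptions

### A. Market Equilibrium

**Assumption 1.** Let $\sigma=(S_{\max}-S_{\min})/\theta_K$.

1. [Viability]: $V>d_0+S_{\max}$.
2. [No undercutting]: $d_0+\sigma\le t\Delta$.

The first part says that each CP, taken alone, is worth his fee to the user at his location. The second says that, of two CPs on the same side of a user, the nearer is preferred in every position of the list. For equal fees it reduces to $d_0\le t\Delta$. Condition (1) implies both parts, with $d_0+\sigma<t\Delta/2$.

For $j\ne k$, define

$$v_{jk}=V-\frac t2|X_j-X_k|,\qquad \omega_{jk}=v_{jk}-\frac{d_j+d_k}{2}.$$

For $j<k$, the values $w_j$ and $w_k$ cross at

$$x_{jk}=\frac{X_j+X_k}{2}+\frac{d_k-d_j}{2t},$$

where both equal $\omega_{jk}$. For $l=|j-k|<K$, put

$$\psi_{jk}=\left[\min\left\{\omega_{jk}-\frac{S_j+S_k}{2\theta_l},\ \ \frac{\theta_l-\theta_{l+1}}{2\theta_l-\theta_{l+1}}\Big(2\omega_{jk}-\frac{S_j}{\theta_l}\Big),\ \ \frac{S_j}{\theta_{l+1}}-\frac{S_j}{\theta_l}\right\}\right]^+ . \tag{3}$$

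For $l=K$, keep only the first entry of the minimum. For $l>K$, put $\psi_{jk}=0$.

**Theorem 1.** *Let Assumption 1 hold. For every $d\in(0,d_0]^M$, up to finitely many users:*

1. *The subscribers of $CP_j$ are the users in $(\alpha_j,\beta_j)$, where*
$$\alpha_j=X_j-\frac1t\Big(V-d_j-S_j-\sum_{k<j}\psi_{jk}\Big),\qquad \beta_j=X_j+\frac1t\Big(V-d_j-S_j-\sum_{k>j}\psi_{jk}\Big).$$
2. *For $l<K$, those who put $CP_j$ in one of their first $l$ positions are the users in $(\alpha_{jl},\beta_{jl})$, where*
$$\alpha_{jl}=\max\{\alpha_j,\min(x_{j-l,j},\beta_{j-l})\},\qquad \beta_{jl}=\min\{\beta_j,\max(x_{j,j+l},\alpha_{j+l})\}.$$
*An inner term is omitted when its index $j\pm l$ is out of range.*

*Further, with or without Assumption 1:*

3. *Every maximizer $d^*$ of $\Phi$ on $D^M$ is the delay profile of an ISP-preferred equilibrium, in which the ISP earns $F+\Phi(d^*)$.*
4. *In this equilibrium, a prioritized $CP_j$ with $n_j(d^*)>0$ is charged*
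$$p_j=\frac{R_j(d^*)-R_j(d_0,d^*_{-j})}{\lambda n_j(d^*)}.$$

*Proof:* See Appendix B. ∎

**Remark 1.** The new content is in parts 1 and 2, which make (2) explicit. Each branch of (3) describes the users at the edge of $CP_j$'s audience.

- When $\psi_{jk}=0$, the rival has no effect on them.
- On the first branch, they replace $CP_j$ by $CP_k$.
- On the second, they drop $CP_j$ and promote a cheaper $CP_k$ whom they already hold.
- On the third, they hold both, and $CP_k$ only pushes $CP_j$ down one position.

Subscribers are contested only on the first two branches.

Call the market *insulated* if, on $(0,d_0]^M$, each $n_j$ depends only on $d_j$. For $1\le l=|j-k|\le K$, call the pair $j,k$

$$\textit{linked}\ \text{ if }\ \theta_{l+1}(v_{jk}-d_0)\ge\max(S_j,S_k),\qquad \textit{separated}\ \text{ if }\ \theta_l\,v_{jk}\le\frac{S_j+S_k}{2}.$$

Let $\kappa_j^+$ be one plus the number of CPs on the right of $j$ that are linked to him. Define $\kappa_j^-$ likewise on the left, and let

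$$\tau_{jm}(d_j)=\frac1t\Big(V-d_j-\frac{S_j}{\theta_m}\Big).$$

**Theorem 2.** *Let Assumption 1 hold, let all fees be positive, and let $G$ be strictly increasing on $[0,1]$.*

1. *The market is insulated if and only if every pair with $1\le|j-k|\le K$ is linked or separated.*

*Further, if the market is insulated and users are uniform:*

2. *$CP_j$ has $n_j=n_j^-+n_j^+$ users, where*
$$n_j^-=\min\{X_j,\ \tau_{j,\kappa_j^-}(d_j)\},\qquad n_j^+=\min\{1-X_j,\ \tau_{j,\kappa_j^+}(d_j)\}.$$
*Also, $\beta_{jl}=x_{j,j+l}$ for $l<\kappa_j^+$ and $\beta_{jl}=\beta_j$ otherwise. The symmetric statement holds for $\alpha_{jl}$.*
3. *In every equilibrium, $d_j^*$ maximizes $\Gamma_j(d_j)-\lambda n_j(d_j)C(d_j)$ over $D$, where*
$$\Gamma_j(d_j)=\sum_{s\in\{-,+\}}\Big[(S_j+\lambda r_j\delta_{\kappa_j^s})\big(n_j^s(d_j)-n_j^s(d_0)\big)+\lambda r_j(1-\delta_{\kappa_j^s})\frac{d_0-d_j}{2t}\Big].$$
4. *A prioritized $CP_j$ is charged $p_j=\Gamma_j(d_j^*)/(\lambda n_j(d_j^*))$.*

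*Proof:* See Appendix C. ∎

### B. Interpretation and Implications

*1) Contracts in the standard geometry:* We first recover and extend the main theorem of [1].

**Corollary 1.** *Take the standard geometry with positive fees. Suppose that, for some $m$ with $2\le m\le K$,*

$$\frac{S_{\max}}{\theta_m}+d_0+\frac{(m-1)t\Delta}{2}\ \le\ V\ \le\ \frac{S_{\min}}{\theta_m}+\frac{mt\Delta}{2}. \tag{4}$$

*Then the market is insulated, and Theorem 2 applies with $K$ replaced by $m$. In particular, $n_j=2\tau_{jm}(d_j)$ for $m\le j\le M-m+1$, and $n_j=\tau_{jm}(d_j)$ for $j\in\{1,M\}$. For these CPs,*

$$d_j^*\in\arg\min_{d_j\in D}\ \frac{S_j+\frac12(1+\delta_m)\lambda r_j}{t}\,d_j+\lambda\tau_{jm}(d_j)C(d_j),$$

$$p_j=\frac{S_j+\frac12(1+\delta_m)\lambda r_j}{\lambda t}\cdot\frac{d_0-d_j^*}{\tau_{jm}(d_j^*)}.$$

**Interpretation:** Condition (1) implies (4) for $m=2$, with a slack of $S_{\max}/2$ in the lower bound. The case $m=2$ therefore gives Theorem 1 of [1] under a strictly weaker hypothesis. For larger $m$, a faster CP moves up in lists at every position. The resulting advertising gains telescope, so the intermediate attention rates drop out of his contract.

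**Takeaway:** Within a window (4), these contracts depend on the lower list positions only through $\theta_m$ and $\delta_m$.

*2) Changes in CPs' users:* We next quantify the losses outside these windows.

**Corollary 2.** *Let Assumption 1 hold and let users be uniform.*

1. *Lowering $d_k$ by $y$ costs any other $CP_j$ between $0$ and $y/(2t)$ users. It costs him none if $|j-k|>K$.*

*Suppose also that the geometry is standard, all fees equal $S>0$, and $K<M$.*

2. *The market is insulated if and only if (4) holds for some $m\in\{1,\dots,K\}$.*
3. *If $m\le K$ satisfies $V>S/\theta_m+d_0+mt\Delta/2$ and $\theta_{m+1}(V-mt\Delta/2)\le S$, then*
$$n_j=m\Delta+\frac{d_{j-m}+d_{j+m}-2d_j}{2t}\qquad\text{for } m<j\le M-m.$$

**Interpretation:** As content becomes more valuable, the market alternates between being insulated and not. In part 3, a CP loses users at the single-purchasing rate $1/(2t)$. He loses them to the CPs $m$ places away, while nearer CPs take only his attention.

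This corrects a statement in the appendix of [1]. There, for large $\theta$, each middle CP is said to have $2/(M-1)$ users with or without prioritization. That regime is part 3 with $m=K=2$. A non-prioritized CP is indeed safe from his neighbors, but he loses users to a prioritized CP two places away.

**Takeaway:** Multi-purchasing does not by itself protect a CP's subscriber base, even without throttling.

### C. Computing the Equilibrium Contracts

In general, the contracts in (2) are coupled. The number of subscriptions per user governs how hard it is to optimize them.

**Theorem 3.**

1. *Let $D$ be finite. Without Assumption 1, a maximizer of $\Phi$ can be found with $(M|D|)^{O(K^2)}$ arithmetic operations and evaluations of $G$ and $C$.*
2. *Let Assumption 1 hold, let $D=[\underline d,d_0]$, and let $G$ have density at most $\bar g$. Apply part 1 to a grid of mesh $\eta$ in $D$ containing both endpoints. The resulting profile falls short of $\sup_{D^M}\Phi$ by at most*
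$$\frac{2(K+1)\bar g\,\eta}{t}\sum_j\big(2S_j+2\lambda r_j+\lambda C(\underline d)\big).$$

*Proof:* See Appendix E. ∎

**Theorem 4.** *If $K$ is part of the input and Assumption 1 is not imposed, it is NP-hard to approximate $\sup_{D^M}\Phi$ within a factor $M^{1/17}$. This holds in the standard geometry with a linear cost $C$, both for $D=\{d_0/2,d_0\}$ and for $D=(0,d_0]$.*

*Proof:* See Appendix F. ∎

## V. Discussion

### A. Policy and Practical Implications

A ban on throttling ensures that prioritization hurts no user in this model, since no list becomes less valuable. Its effect on CPs is less uniform. In an insulated market, a CP funded only by subscriptions is unaffected by his rivals' contracts. Elsewhere he can be harmed, possibly by a rival whose content is quite different from his own. An assessment restricted to the closest substitutes can miss this harm.

### B. Model Extensions and Future Directions

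We keep fees fixed, take all users to be connected, and consider one ISP. Outside the setting of parts 2–4 of Theorem 2, the CPs' acceptance game may have several equilibria, and we select the one the ISP prefers.

The instances in Theorem 4 have widely differing fees, and most of their CPs attract no users. We leave open whether the ISP's problem is hard under Assumption 1 when $K$ is unbounded.

## VI. Numerical Illustration

The calibration in [1] has $M=6$, $t=500$, $d_0=6$, $\theta_2=1/2$, $V=100$, $F=33$ and $S_j\in[6,16]$. It violates the first inequality in (1). It is covered by Corollary 1, because the window (4) for $m=2$ contains $[88,112]$.

Now let all fees equal $10$, and allow a third subscription with $\theta_3=1/4$. By Corollary 2, for $V>16$ the market is insulated exactly on $(16,60]\cup[76,120]\cup[146,190]$. The table evaluates our formulas for the users of $CP_3$ when only $CP_5$ is prioritized.

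| $V$ | $n_3$ at $d_5=6$ | $n_3$ at $d_5=1$ |
|---|---|---|
| 100 | 0.296 | 0.296 |
| 135 | 0.400 | 0.395 |
| 170 | 0.496 | 0.496 |

## VII. Conclusion

Under viability and no-undercutting, we obtained explicit demand for any number of subscriptions per user. With positive fees and full support, this gives an exact test for whether prioritization can cost a CP subscribers. The equilibrium of [1] belongs to one of several separate regimes that pass the test. For unrestricted parameters and finitely many tiers, optimal contracts can be computed in polynomial time when lists have bounded length, and their value is hard to approximate when the length is unbounded.

## Appendix

### A. Users' choice of content

Fix $d$ and $x$. By rearrangement, a set $B$ of CPs is best listed in decreasing order of value. Let $U(B)$ be the resulting utility, omitting $F$.

Suppose $i\notin B$, $|B|<K$, and all values in $B\cup\{i\}$ are nonnegative. Writing each value as $\int_0^\infty\mathbf 1\{w>z\}\,dz$ gives

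$$U(B\cup\{i\})-U(B)=\int_0^{w_i}\theta_{1+|\{p\in B:\,w_p>z\}|}\,dz-S_i. \tag{5}$$

This increment is at most $w_i-S_i$, and it does not increase when $B$ grows.

Now let Assumption 1 hold. Put $1/\theta_0=0$. For $0\le m\le K$, call $w_i-S_i/\theta_m$ the *$m$-score* of $i$. Say that $i$ *dominates* $k$ if $w_i>w_k+\sigma$. In that case $i$ beats $k$ in every score.

Since $|d_i-d_k|<d_0$, the nearer of two CPs on the same side of $x$ dominates the farther. Hence:

(B) If $p$ lies strictly between $a$ and $b$, then $p$ dominates $a$ or $b$.

For any CPs $p,i,a$ and any $0\le m,m'\le K$, we also have

$$\frac{S_p-S_i}{\theta_{m'}}+\frac{S_i-S_a}{\theta_m}\le\frac{S_{\max}-S_i}{\theta_K}+\frac{S_i-S_{\min}}{\theta_K}=\sigma. \tag{6}$$

Two CPs tie in a given score at only one point, which lies between them. We discard these finitely many users. Let $B_m$ consist of the $m$ CPs with the highest $m$-scores, and put $\mu_m=U(B_m)-U(B_{m-1})$.

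**Lemma 1.** *For $1\le m\le K$:*

1. *$B_m$ consists of consecutive CPs. If $i\notin B_m$, every member of $B_m$ except possibly the one farthest from $i$ beats $i$ in every score.*
2. *$B_{m-1}\subset B_m$, and $B_m$ is the unique best set of size $m$.*
3. *If $\mu_m\ge0$, then all values in $B_m$ are nonnegative and $\mu_1\ge\dots\ge\mu_m$.*
4. *The CP in $B_m\setminus B_{m-1}$ is bought if $\mu_m>0$, and is not bought if $\mu_m<0$.*

*Proof.* (1) Consecutiveness follows from (B). Let $a$ be the member farthest from $i$, and let $p$ be another member. By (B), $p$ dominates $i$ or $a$. In the first case we are done. In the second, since $a$ beats $i$ in $m$-score, (6) gives for every $m'$

$$w_p-w_i>\sigma+w_a-w_i>\sigma-\frac{S_i-S_a}{\theta_m}\ge\frac{S_p-S_i}{\theta_{m'}}.$$

(2) By part 1, a CP outside $B_m$ is not among the top $m-1$ in any score. Thus $B_m$ contains $B_{m-1}$, and also the $m-1$ CPs of highest value. A set $B$ with values $w_{(1)}>\dots>w_{(m)}$ has

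$$U(B)=\sum_{l<m}(\theta_l-\theta_m)w_{(l)}+\theta_m\sum_{i\in B}\Big(w_i-\frac{S_i}{\theta_m}\Big).$$

The set $B_m$ maximizes both sums, and it is the only maximizer of the second.

(3) Let $i$ have the lowest value in $B_m$. By part 2,

$$\theta_mw_i-S_i=U(B_m)-U(B_m\setminus\{i\})\ge\mu_m\ge0,$$

so all values in $B_m$ are nonnegative. If $m\ge2$ and $B_m=B_{m-1}\cup\{p\}$, then (5) and part 2 give

$$\mu_m\le U(B_{m-2}\cup\{p\})-U(B_{m-2})\le\mu_{m-1}.$$

Now use induction.

(4) The user buys one of the nested sets $B_0,\dots,B_K$. If $\mu_m>0$, part 3 shows that $B_m$ beats all the smaller ones. If $\mu_m<0$, it shows that all later increments are negative, so $B_{m-1}$ beats all the larger ones. ∎

### B. Proof of Theorem 1

*Users' subscription decisions.* By symmetry, it suffices to treat $x>X_j$. Write $w=w_j(x)$. For $1\le l\le K$, put

$$c_l=\frac{S_j}{\theta_l},\qquad \omega_l=\omega_{j,j+l},\qquad h_l=\omega_l+\frac{S_j-S_{j+l}}{2\theta_l},$$

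with $h_l=-\infty$ if $j+l>M$. Put $h_0=\omega_0=V-d_j$, so that $w<h_0$.

No undercutting gives $\omega_l-\omega_{l+1}>\sigma/2$ whenever both are defined. Together with (6), this yields

$$h_{l+1}<\min(h_l,\omega_l)\qquad(0\le l<K,\ j+l\le M). \tag{7}$$

**Step 1: $j\in B_l$ if and only if $w>h_l$.** Provider $j$ dominates all CPs on his left. By (B), if a CP on his right beats him in $l$-score, so does every CP in between. Hence $j\in B_l$ if and only if $k=j+l$ does not exist or loses to $j$ in $l$-score.

Suppose $k$ exists. For $x\le X_k$ we have $w_k=2\omega_l-w$, so $k$ loses exactly when $w>h_l$. For $x>X_k$, provider $k$ dominates $j$, and also $w<\omega_l-\sigma/2\le h_l$. This proves the claim.

**Step 2: the increment contributed by $j$.** Suppose $h_{l+1}<w<h_l$ with $0\le l<K$. Then $B_{l+1}=B_l\cup\{j\}$. If $l=0$, we have $\mu_1=w-g_0$, where $g_0=S_j$.

Let $l\ge1$ and $k=j+l$. The set $B_l$ omits $j$, and hence all CPs on his left. Therefore $B_{l+1}=\{j,\dots,k\}$. By Lemma 1(1), the CPs strictly between $j$ and $k$ have values above $w$. So $j$ is inserted last if $w<w_k$, and just before the last entry $k$ otherwise. With $\gamma_l=\theta_l-\theta_{l+1}$, this gives

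$$\mu_{l+1}=\theta_lw-S_j-\gamma_l\min(w,w_k). \tag{8}$$

We have $\min(w,w_k)=\min(w,2\omega_l-w)$. This is immediate for $x\le X_k$, and for $x>X_k$ both sides equal $w$. Thus (8) is the maximum of two increasing affine functions of $w$. Its root is

$$g_l=\min\Big\{c_{l+1},\ \frac{\theta_{l+1}c_{l+1}+2\gamma_l\omega_l}{\theta_{l+1}+2\gamma_l}\Big\}. \tag{9}$$

By Lemma 1(4), in this range $j$ is bought if $w>g_l$ and is not bought if $w<g_l$. Note that the second entry of (9) is a weighted average of $c_{l+1}$ and $\omega_l$.

Put $g_K=+\infty$. Subtracting $c_l$ from $h_l$ and from the entries of (9) gives the entries of (3). Hence

$$\psi_{j,j+l}=[\min(h_l,g_l)-c_l]^+.$$

**Step 3: the sum telescopes.** Since $h_l$ decreases and $c_l$ does not, the indices $l\ge1$ with $h_l>c_l$ are $1,\dots,L$ for some $L\ge0$.

- For $l>L$, the term $\psi_{j,j+l}$ is zero or absent.
- For $1\le l\le L$, the first entry of (3) is positive. The other entries are then nonnegative, so the positive part can be removed.
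- For $1\le l<L$, (7) gives $c_{l+1}<h_{l+1}<\min(h_l,\omega_l)$. Hence $\min(h_l,g_l)=c_{l+1}$.

Summing, and using viability when $L=0$, we obtain

$$\rho_j^+:=S_j+\sum_{k>j}\psi_{jk}=\min(h_L,g_L)<V-d_j. \tag{10}$$

If $L<K$, then $h_{L+1}\le c_{L+1}$ and $h_{L+1}<\min(h_L,\omega_L)$. By (9) and (10),

$$\rho_j^+\ge h_l\qquad\text{for all } L<l\le K. \tag{11}$$

**Step 4: $j$ is bought exactly when $w>\rho_j^+$.** Discard the finitely many users for whom $w$ equals some $h_l$ or $g_l$. First suppose $h_{l+1}<w<h_l$ with $l<K$.

- If $l<L$, then $w>h_{l+1}>c_{l+1}\ge g_l$, so $j$ is bought. Also $w>h_L\ge\rho_j^+$.
- If $l=L$, then $j$ is bought exactly when $w>g_L$. By (10), this is equivalent to $w>\rho_j^+$.
- If $l>L$, then $w<\rho_j^+$ by (11), and $w<c_l$. Were $\mu_{l+1}\ge0$, Lemma 1(3) and (8) would give $\mu_{l+1}\le\theta_lw-S_j<0$. So $\mu_{l+1}<0$, and $j$ is not bought.

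In the remaining case $w<h_K$. Then $j\notin B_K$, so he is not bought. Also $w<\rho_j^+$, by (10) if $L=K$ and by (11) otherwise.

Since $w>\rho_j^+$ means $x<\beta_j$, part 1 follows. Moreover, (10) and its mirror image give $\alpha_j<X_j<\beta_j$.

*Users' order of consumption.* Let $x>X_j$ be a subscriber of $j$. Only CPs on the right of $j$ can precede him. If $k$ does, so does every CP between $j$ and $k$, by (B) and Lemma 1. Thus the position of $j$ exceeds $l$ exactly when $k=j+l$ exists, is bought, and has $w_k>w_j$.

The last condition means $x>x_{jk}$. Provider $k$ is bought exactly when $x>\alpha_k$. For $x<X_k$ this is part 1. For $x>X_k$ both statements hold, because $k$ dominates $j$. This proves part 2.

*CPs' prioritization decisions.* After any offers, the acceptance game is finite and so has a possibly mixed equilibrium. Let $\tilde d$ be the random delay profile in any such equilibrium. Since $CP_j$ could reject, his expected payment is at most $\mathbb E[R_j(\tilde d)-R_j(d_0,\tilde d_{-j})]$. The ISP therefore earns at most $F+\mathbb E\,\Phi(\tilde d)\le F+\Phi(d^*)$.

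*The ISP's choices.* Let the ISP offer the contracts in part 4 to the CPs with $d_j^*<d_0$. If $n_j(d^*)=0$, then $CP_j$ also has no users at $(d_0,d^*_{-j})$, and any price will do.

When the others accept, each CP is indifferent. Hence acceptance by all is an equilibrium, and it yields $F+\Phi(d^*)$. Choose any equilibrium after other offers. By the preceding bound, the ISP cannot gain by deviating, and no equilibrium gives her more. ∎

### C. Proof of Theorem 2

We keep the notation of Appendix B. Let $\rho_j^-$ be the left-hand analogue of $\rho_j^+$. As $d$ varies, $\omega_{jk}$ ranges over $[v_{jk}-d_0,v_{jk})$.

*Sufficiency.* Let $k=j+l$. If the pair is separated, then $h_l\le c_l$ and $\psi_{jk}=0$ for all $d$.

If it is linked, then $l<K$ and $\omega_l\ge\max(S_j,S_k)/\theta_{l+1}$. Hence $g_l=c_{l+1}$ and

$$h_l\ge\omega_l-\frac{(S_k-S_j)^+}{\theta_{l+1}}\ge c_{l+1}>c_l.$$

So $\psi_{jk}=c_{l+1}-c_l$ for all $d$.

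If every pair is of one of these kinds, then $L=\kappa_j^+-1$ and $\rho_j^+=S_j/\theta_{\kappa_j^+}$ for all $d$. The same argument applies on the left, so the market is insulated.

*Necessity.* Suppose that $j$ and $k=j+l$, with $l\le K$, are neither linked nor separated. Reflecting the line if needed, assume $S_j\ge S_k$. Then some $d\in(0,d_0)^M$ satisfies

$$\frac{S_j+S_k}{2\theta_l}<\omega_l<c_{l+1},$$

where $c_{K+1}=+\infty$. At and near this profile, $h_l>c_l$. If $l<K$, we also have $h_{l+1}<\omega_l<c_{l+1}$ by (7). Hence $L=l$ and $\rho_j^+=\min(h_l,g_l)$.

The quantity $h_l$ is at least $\omega_l$ and is strictly increasing in $\omega_l$. When $l<K$, the same holds for $g_l$, which equals the second entry of (9). Consequently $\beta_j\in(X_j,x_{jk}]\subset(0,1)$, and $\beta_j$ is locally strictly increasing in $d_k$.

Since $\alpha_j$ does not depend on $d_k$ and $G$ is strictly increasing, $n_j$ depends on $d_k$. This proves part 1.

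*Users.* The formulas for $n_j^\pm$ follow from the values of $\rho_j^\pm$ found above. To find $\beta_{jl}$, let $k=j+l\le M$.

If $l<\kappa_j^+$, the pair is linked and $\rho_j^+=c_{L+1}\le\omega_L\le\omega_l$. Thus $\beta_j\ge x_{jk}$. Symmetrically $\alpha_k\le x_{jk}$, so $\beta_{jl}=x_{jk}$.

If $l\ge\kappa_j^+$, the pair is separated. Apply (11) to $j$ and its mirror image to $k$, and add the two inequalities. This gives

$$t(\alpha_k-\beta_j)=\rho_j^++\rho_k^--2\omega_{jk}\ge0,$$

so $\beta_{jl}=\beta_j$. This proves part 2.

*Contracts.* Let $\kappa=\kappa_j^+$. By summation by parts, $CP_j$'s revenue from the users on his right is

$$(S_j+\lambda r_j\delta_\kappa)\,n_j^+(d_j)+\lambda r_j\sum_{l<\kappa}(\delta_l-\delta_{l+1})(x_{j,j+l}-X_j).$$

Lowering his delay from $d_0$ to $d_j$ raises each $x_{j,j+l}$ by $(d_0-d_j)/(2t)$. The weights in the sum add up to $1-\delta_\kappa$. Including the left side, we obtain

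$$R_j(d)-R_j(d_0,d_{-j})=\Gamma_j(d_j)\qquad\text{for every } d_{-j}.$$

His gain from accepting is therefore $\Gamma_j(d_j)-\lambda n_j(d_j)p_j$, whatever the others do.

Let $\phi_j=\Gamma_j-\lambda n_jC$. The ISP earns at most $\phi_j(d_j)$ from a CP who ends up with delay $d_j$. By pricing slightly below indifference, she makes acceptance strictly dominant and comes arbitrarily close to $F+\sum_j\sup_D\phi_j$. In any equilibrium, each $d_j^*$ must therefore maximize $\phi_j$, and each accepted price must leave the CP indifferent. ∎

### D. Proofs of Corollaries 1 and 2

*Corollary 1.* Any set of more than $m$ CPs contains one at distance at least $m\Delta/2$ from the user. By (4), the lowest value in such a set is below $S_{\min}/\theta_m$. Its last entry then contributes negative utility, so the set is never chosen. We may therefore take $K=m$.

With this choice, (4) gives viability and $d_0+\sigma\le t\Delta/2$. Its lower bound makes all pairs with $|j-k|<m$ linked, and its upper bound makes those with $|j-k|=m$ separated. Theorem 2 applies.

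For the listed CPs, $\kappa_j^\pm=m$ on every side that contains users. Such a side has length at least $(m-1)\Delta\ge m\Delta/2>\tau_{jm}$, so it supplies $\tau_{jm}(d_j)$ users. It contributes

$$\Big(S_j+\tfrac12(1+\delta_m)\lambda r_j\Big)\frac{d_0-d_j}{t}$$

to $\Gamma_j$. The outer side of an end CP contributes nothing. The formulas follow. ∎

*Corollary 2.* Among the terms defining $\alpha_j$ and $\beta_j$, only $\psi_{jk}$ involves $d_k$. By (3), it is nondecreasing and 1-Lipschitz in $\omega_{jk}$, which rises by $y/2$. This gives part 1.

For part 2, write the window (4) as $[a_m,b_m]$. Both endpoints increase with $m$. Pairs with $|j-k|=l$ are separated exactly when $V\le b_l$. They are linked exactly when $l<K$ and $V\ge a_{l+1}$. Hence $V\in[a_m,b_m]$ implies insulation.

Conversely, insulation forces $V\le b_K$, because $K<M$. Let $m$ be the least index with $V\le b_m$. If $m>1$, the pairs with $l=m-1$ must be linked, so $V\ge a_m$. If $m=1$, viability gives the same conclusion.

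In part 3 we have $h_m=\omega_m$ and $c_m<\omega_m<c_{m+1}$. Thus $L=m$, and (9) and (10) give $\rho_j^+=\omega_m$. Hence $\beta_j=x_{j,j+m}$, and symmetrically $\alpha_j=x_{j-m,j}$. ∎

### E. Proof of Theorem 3

*Shortlists.* Let $J_i=(X_i,X_{i+1})$ for $0\le i\le M$, with $X_0=0$ and $X_{M+1}=1$. For each position $l$, order the CPs by decreasing $\theta_lw_j(x)-S_j$, breaking ties toward smaller indices.

The CP chosen for position $l$ is among the first $K$ in this order. Otherwise, one of the first $K$ is unused. Substituting him would improve the list, or give a lexicographically earlier list of equal utility.

For $x\in J_i$, the order among the CPs $j\le i$ is determined by $\theta_l(tX_j-d_j)-S_j$. This does not depend on $x$ or $i$. For a set $A$ of pairs $(j,d_j)$, let $P(A)$ retain those that are among its first $K+1$ in this order for some $l$. Define $P'$ in the same way from $\theta_l(-tX_j-d_j)-S_j$. Put

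$$A_i=P(\{(j,d_j):j\le i\}),\qquad A_i'=P'(\{(j,d_j):j>i\}).$$

Each set has at most $K(K+1)$ elements, and

$$A_i=P\big(A_{i-1}\cup\{(i,d_i)\}\big),\qquad A'_{i-1}=P'\big(A'_i\cup\{(i,d_i)\}\big). \tag{12}$$

When one CP's delay is raised to $d_0$, the new first $K$ in each order are among the old first $K+1$. Thus, at $d$ and at every $(d_0,d_{-j})$, users in $J_i$ buy only from $A_i\cup A_i'$.

Their contribution to $\Phi(d)$ is therefore a function $\Phi_i(A_i,A_i')$. It can be computed in $K^{O(K)}$ operations. Indeed, there are $K^{O(K)}$ candidate lists, each with a utility that is affine on $J_i$, and choices are constant between the crossing points.

*A longest-path problem.* Build a graph with layers $0,\dots,M$. A node in layer $i$ is a pair $(A,A')$ and has weight $\Phi_i(A,A')$. Here $A$ assigns delays to at most $K(K+1)$ CPs $j\le i$, and $A'$ does so for at most $K(K+1)$ CPs $j>i$. Join nodes in layers $i-1$ and $i$ by an arc labeled $d_i\in D$ whenever (12) holds.

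Every profile gives a path through all layers. Conversely, the labels of such a path form a profile. Forward induction from $A_0=\emptyset$ and backward induction from $A_M'=\emptyset$ show that its nodes are that profile's shortlists.

The weight of the path is thus $\Phi(d)$. The graph is acyclic and has size $(M|D|)^{O(K^2)}$, which proves part 1.

*Rounding.* Round every delay up to the grid. Each $\omega_{jk}$, and hence each $\psi_{jk}$, moves by at most $\eta$. Every endpoint in Theorem 1 therefore moves by at most $(K+1)\eta/t$.

Each cumulative mass $N_{jl}=\sum_{m\le l}n_{jm}$ then changes by at most $\zeta=2(K+1)\bar g\eta/t$. Since

$$R_j=S_jN_{jK}+\lambda r_j\sum_l(\delta_l-\delta_{l+1})N_{jl},$$

each of the two revenue terms for $CP_j$ in (2) changes by at most $(S_j+\lambda r_j)\zeta$. Because $C$ is nonincreasing, his cost term rises by at most $\lambda C(\underline d)\zeta$. Summing over $j$ proves part 2. ∎

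### F. Proof of Theorem 4

Zuckerman [11] proved that, for every $\varepsilon>0$, it is NP-hard to approximate the clique number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$. By complementation, the same holds for the independence number $\operatorname{ind}(H)$.

Let $H$ have vertices $1,\dots,n$, with $n$ large. Write its edges as $e=(u,v)$ with $u<v$, and let $\operatorname{in}(v)$ count the edges with second endpoint $v$. Let $N$ be the total number of vertices and edges, and put $T=N^8$. All implied constants below are absolute.

*The market.* Take $M=8T+1$ and $t=8T$. In the coordinate $y=t(x-\frac12)$, users have density $1/t$ on $[-4T,4T]$, and the CPs sit at the integers. Set

$$K=N,\qquad \theta_l=1-\frac{l-1}{N^{16}},\qquad \delta_l=1-\frac{l-1}{N^4},$$

$$\lambda=1,\qquad F=0,\qquad V=4T+d_0,\qquad C(d)=3(d_0-d).$$

Write $q_j=d_0-d_j$. In the two-tier case take $d_0=2$, so that $q_j\in\{0,1\}$. In the continuous case take $d_0=1$, so that $q_j\in[0,1)$.

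Each vertex and each edge gets one *active* CP, with position $Y_j$ and fee $S_j=4T-s_j$:

$$Y_v=6v,\qquad s_v=3T+1+6(n+1)v,$$

$$Y_e=-2T-1+2v-4nu,\qquad s_e=T+2v+2nu\qquad(e=(u,v)).$$

These positions are distinct integers. All other CPs have fee $V$. Only vertex CPs have nonzero advertising rates, which are specified below.

An active CP has $w_j>S_j$ exactly on

$$I_j=(Y_j-s_j-q_j,\ Y_j+s_j+q_j)\subset[-4T,4T].$$

For $e=(u,v)$, the construction gives

$$Y_e-s_e=Y_u-s_u,\qquad Y_e+s_e=\tfrac12(Y_e+Y_v-1). \tag{13}$$

*Users' decisions.* Let $\hat\Phi$ be the value of (2) when each user buys exactly the active CPs with $y\in I_j$, listed in decreasing order of value. We first compare $\hat\Phi$ with $\Phi$.

All values in an optimal list are positive, since its last entry must cover its fee. By (5), a CP with $w_j<S_j$ is therefore never bought. This excludes all inactive CPs. An active CP with $w_j-S_j>VN^{-15}$ is always bought, since otherwise appending him would be feasible and profitable.

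At every profile, the two rules thus differ on a set of length at most $2N\cdot VN^{-15}=O(N^{-6})$. Revenues and costs per user are $O(T)$, given the rates chosen below. At most $3N$ terms of (2) are nonzero. Hence, uniformly in $q$,

$$t\Phi=t\hat\Phi+O(N^3). \tag{14}$$

*Attention.* For a vertex $z$ and another active CP $j$, let $\ell_{zj}$ be the length of $I_z\cap I_j\cap\{w_j>w_z\}$. Put $\ell_z=\sum_j\ell_{zj}$. Under the simplified rule,

$$tR_z=2(S_z+r_z)(s_z+q_z)-N^{-4}r_z\ell_z.$$

The vertex intervals are nested in a fixed order. Each contains all points at which the values of two vertex CPs cross. Hence $\ell_{zj}$ is affine in $q$ when $j$ is a vertex. For an edge $e=(u,v)$,

$$\ell_{ze}=\min\Big\{Y_e+s_e+q_e,\ \frac{Y_e+Y_z+q_e-q_z}{2}\Big\}-\max\{Y_e-s_e-q_e,\ Y_z-s_z-q_z\}.$$

By (13), the first entry of the minimum exceeds the second by $\frac12(Y_v-Y_z+q_e+q_z-1)$. This has a fixed sign unless $z=v$. The first entry of the maximum exceeds the second by $6n(z-u)+q_z-q_e$. This has a fixed sign unless $z=u$. It follows that

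$$\ell_z(q)-\ell_z(0,q_{-z})=a_zq_z-\tfrac12E_z(q),$$

$$E_z(q)=\sum_{e=(\cdot,z)}(q_e+q_z-1)^+-2\sum_{e=(z,\cdot)}\min(q_e,q_z).$$

The constant $a_z$ is the coefficient of $q_z$ in the affine part. It is computable from $H$ in polynomial time, and $|a_z|\le N$. Set

$$r_z=8T+N^4\big(4a_z+2-2\operatorname{in}(z)\big).$$

Then $r_z>0$ and $N^{-4}r_z=8N^4+O(N)$.

*The ISP's choices.* For a vertex, $S_z=T+O(N^2)$ and $s_z=3T+O(N^2)$. Its term in $t\hat\Phi$ is

$$\big[2S_z+2r_z-6(s_z+q_z)-N^{-4}r_za_z\big]q_z+\tfrac12N^{-4}r_zE_z,$$

which equals

$$4N^4\big[(1-\operatorname{in}(z))q_z+E_z\big]+O(N^2).$$

For an edge, $S_e=3T+O(N^2)$ and $s_e=T+O(N^2)$. Its term is $[2S_e-6(s_e+q_e)]q_e=O(N^2)$. With (14), we obtain $t\Phi=4N^4Q(q)+O(N^3)$, where

$$Q(q)=\sum_z(1-\operatorname{in}(z))q_z+\sum_{e=(u,v)}\big[(q_e+q_v-1)^+-2\min(q_e,q_u)\big].$$

The function $Q$ is continuous and convex. Its supremum on $[0,1)^N$ therefore equals its maximum on $\{0,1\}^N$.

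At a Boolean point, the term of edge $e$ is $q_e(q_v-2q_u)$. Its maximum over $q_e$ is $q_v(1-q_u)$. Consequently

$$\max Q=\max_{q\in\{0,1\}^n}\Big(\sum_zq_z-\sum_{e=(u,v)}q_uq_v\Big)=\operatorname{ind}(H).$$

For the last equality, an independent set attains its own size. Conversely, any vertex set becomes independent after deleting one endpoint of each induced edge.

We conclude that

$$2N^4\sup_{D^M}\Phi=\operatorname{ind}(H)+O(1/N).$$

The market is built in polynomial time and has $M=O(n^{16})$. An approximation within $M^{1/17}$ would thus approximate $\operatorname{ind}(H)$ within $O(n^{16/17})$, which is NP-hard by [11]. ∎
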